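# When FOCUSS Returns Sparse Solutions from Complex and Multiple-Snapshot Data: A Sharp Threshold for Integer Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how sparse the limits of the unregularized FOCUSS algorithm are for $m$ independent real or complex equations with any number of snapshots. Let $\nu$ be the real dimension of one row of the unknown. Let the weight exponent $l>1/2$ be an integer or, more generally, a fraction with odd denominator. For every system and almost every initialization, the iterates converge to a solution with at most $m+(m-1)/(2l-1)$ nonzero rows. If $2l\ge\min(\nu,m)$, the limit is a basic solution and is reached with order at least $2l$. No nondegeneracy is assumed, and the case of equality, which contains the original complex algorithm, is included. The threshold is sharp: below it, non-sparse limits occur for open sets of systems and initializations. The coefficient of $m$ in the row bound is optimal when the number of complex snapshots is unrestricted.**

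## I. Introduction

SPARSE solutions of underdetermined systems are sought in spectral estimation and array processing, where the data are complex and often consist of several snapshots. The FOCUSS algorithm of Gorodnitsky and Rao [1] computes a sequence of weighted minimum norm solutions, each weighted by the $l$th power of the previous one. For one complex snapshot and integer $l\ge1$, the main result of [1] (Theorems 2 and 3 and Corollary 3) asserts convergence to a fixed point, which with probability one has at most $m$ nonzero entries and is approached with order $2l$. The exclusion of non-sparse limits rests there on a phase-space argument and simulations.

Rao and Kreutz-Delgado [2] derived the iteration as a descent method for $\ell_p$ costs with $p=2-2l$, and Cotter *et al.* [3] extended it to several snapshots. The closest convergence results are those of Xie *et al.* [4], [5], who treat convergence and its rate for real systems with one snapshot. Smoothed variants have recovery guarantees under null space conditions [6], [7]. For one real snapshot, sparsity of local minima follows from concavity of the cost on each orthant. This concavity is lost when a row has two or more real components.

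General results on saddle points do not fill the gap. Those in [8]–[10] concern strict saddles, and their passage from local to global behavior uses maps under which null sets have null preimages. The FOCUSS map can have an everywhere singular Jacobian, even on the solution set. It also has non-sparse fixed points at which the Hessian of the cost vanishes. A class of non-strict saddles is treated in [11], for gradient flow and under conditions on the leading Taylor term.

Our main result holds for every system of full row rank and every fraction $l>1/2$ with odd denominator. It bounds the support of the limit from almost every initialization, independently of the number of snapshots. Among these exponents, it identifies exactly those that guarantee a basic limit. The sparsity assertion of [1] is a special case. To our knowledge, the threshold, the support bound, and a complete proof of that special case are new.

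Section II defines the algorithm, Section III states the results, and Section IV proves their sharpness. Section V discusses the choice of $l$. The longer proofs are in the Appendices.

## II. Formulation and the FOCUSS Algorithm

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We consider

$$AX=B,\qquad A\in\mathbb K^{m\times n},\quad \operatorname{rank}A=m<n,\quad 0\ne B\in\mathbb K^{m\times J}. \tag{1}$$

The columns of $A$ are $a_i$ and the rows of $X$ are $x_i$. A row has real dimension $\nu=J$ if $\mathbb K=\mathbb R$, and $\nu=2J$ if $\mathbb K=\mathbb C$. Rows carry the inner product $\langle x,y\rangle=\operatorname{Re}xy^H$. Derivatives, and their ranks and traces, are taken over $\mathbb R$. "Null" and "almost every" (a.e.) refer to Lebesgue measure. The letters $C,c$ denote positive constants that may change from line to line.

The *support* of $X$ is the index set of its nonzero rows. For an index set $S$ with complement $N$, let $\mathcal F_S$ be the set of solutions of (1) with $X_N=0$. We call $S$ *admissible* if $\mathcal F_S\neq\emptyset$.

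*Definition:* A solution is *basic* if the columns of $A$ indexed by its support are linearly independent. It then has at most $m$ nonzero rows.

For weights $d\in[0,\infty)^n$ with admissible support $S$, and $D=\operatorname{diag}(d)$, put

$$\Phi(d)=\arg\min_{X\in\mathcal F_S}\sum_{i\in S}\frac{|x_i|^2}{d_i}=D^{1/2}(AD^{1/2})^+B .$$

Fix $l>1/2$ and *a priori* weights $w_i>0$. The algorithm is

$$X_{k+1}=T(X_k),\qquad T(X)=\Phi(d(X)),\qquad d_i(X)=w_i|x_i|^{2l}. \tag{2}$$

For $J=1$ this is [1, (8)] with a constant diagonal *a priori* weight matrix. For $J>1$ it is the iteration of [3]. The domain $\mathcal D$ of $T$ consists of the matrices with admissible support. It is open, and it contains all solutions and all matrices without zero rows.

*Lemma 1:* The map $\Phi$ is bounded. Let $S$ be admissible and $\delta>0$. On $\{d\ge0: d_j\ge\delta \text{ for } j\in S\}$:

1. row $i$ of $\Phi(d)$ has norm at most $Cd_i$;
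2. $\Phi$ is Lipschitz;
3. $d_S\mapsto\Phi(d_S,d_N)-\Phi(d_S,0)$ has Lipschitz constant at most $C\|d_N\|$.

*Proof:* See Appendix A.

Near a point of $\mathcal D$ with support $S$, write $T=T_S+E$, where $T_S(X)=\Phi(d_S(X),0)$ is real analytic. Lemma 1 gives

$$\|E(X)\|\le C\|X_N\|^{2l},\qquad \|E(X)-E(Y)\|\le C\max(\|X_N\|,\|Y_N\|)^{2l-1}\|X-Y\|. \tag{3}$$

Thus $T'=T_S'$ at that point, and the Lipschitz constant of $E$ tends to zero on shrinking neighborhoods of it. Hence $T$ is $C^1$ on $\mathcal D$.

## III. Analysis

### A. Global Convergence

We first need convergence of the whole sequence, with a bound on its length. The proof adapts the Łojasiewicz method of [15], [16] to costs that may be unbounded below.

*Theorem 1:* Let $l>1/2$ be real. For every $X_0\in\mathcal D$, the sequence (2) converges to a fixed point $X^*$, and for some $\alpha>0$,

$$\sum_{j\ge k}\|X_{j+1}-X_j\|=O(k^{-\alpha}). \tag{4}$$

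If $X^*$ is basic, then $\|X_{k+1}-X^*\|\le C\|X_k-X^*\|^{2l}$ for large $k$.

*Proof:* See Appendix A.

### B. Analysis of Fixed Points

*1) The Jacobian:* Let $X^*$ be a fixed point with support $S$, and put

$$s=|S|,\qquad r=\operatorname{rank}A_S,\qquad q=s-r,\qquad \rho=\min(\nu q,\,s-1).$$

Let $V$ be the direction space of $\mathcal F_S$, of real dimension $\nu q$. For $X$ near $X^*$, define $\langle\xi,\eta\rangle_X=\sum_{i\in S}\langle\xi_i,\eta_i\rangle/d_i(X)$.

Let $P$ be the $n\times n$ matrix that annihilates the coordinates outside $S$ and projects onto $\ker A_S$, orthogonally for the weights $1/d_i(X)$. Define $(\Pi\xi)_i=\langle x_i,\xi_i\rangle x_i/|x_i|^2$ for $i\in S$, and $(\Pi\xi)_i=0$ otherwise. Set $L(X)=2lP\Pi$.

*Lemma 2:* For $X$ near $X^*$,

$$T_S'(X)=L(X)+O(\|T_S(X)-X\|),\qquad \operatorname{tr}L(X)=2lq,\qquad \operatorname{rank}T_S'(X)\le\rho .$$

The range of $L(X)$ lies in $V$. On $V$, it is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_X$.

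*Proof:* Let $\hat x_i$ be the rows of $T_S(X)$, and let $e_i$ be the coordinate vectors. Remove redundant equations from $A_SX_S=B$ and apply (A.1) of Appendix A. The chain rule gives

$$T_S'(X)\xi=2l\sum_{i\in S}Pe_i\,\hat x_i\,\frac{\langle x_i,\xi_i\rangle}{|x_i|^2}.$$

Replacing $\hat x_i$ by $x_i$ gives $L(X)$. The $i$th summand then has trace $\operatorname{Re}P_{ii}$, and $\sum_iP_{ii}=q$.

The map $T_S$ takes values in $\mathcal F_S$ and depends only on the $s-1$ ratios of the weights, which bounds its rank. Finally, $\langle P\Pi\xi,\eta\rangle_X=\langle\Pi\xi,\Pi\eta\rangle_X$ for $\xi,\eta\in V$. □

The eigenvalues of $T'(X^*)=L(X^*)$ are therefore nonnegative and sum to $2lq$, and at most $\rho$ of them are nonzero. If $q\ge1$ and $2lq\ge\rho$, there are two possibilities:

- $X^*$ is *unstable*: some eigenvalue exceeds 1.
- $X^*$ is *neutral*: $2lq=\rho$, and 1 is an eigenvalue of multiplicity $\rho$.

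Linearization does not decide whether a neutral point attracts a set of positive measure. The main theorem excludes both types.

*2) Sparsity of the Limit:*

*Theorem 2:* Let $l>1/2$ be an integer or a fraction with odd denominator. For every system (1) and almost every $X_0\in\mathbb K^{n\times J}$, the limit $X^*$ of (2) is either basic or satisfies

$$2l<\nu\qquad\text{and}\qquad 2l(s-r)<s-1. \tag{5}$$

Moreover, no eigenvalue of $T'(X^*)$ exceeds 1.

*Proof:* See Appendix B.

*Corollary 1:* For $l$ as in Theorem 2, every system (1), and almost every $X_0$:

a) If $2l\ge\min(\nu,m)$, the limit is basic and is reached with order at least $2l$.

b) If $m\ge2$, then $s<m+\dfrac{m-1}{2l-1}$, whatever the value of $J$.

c) If $\mathbb K=\mathbb C$ and $J=1$, then $s\le2m-1$.

*Proof:* a) If $2l\ge\nu$, then (5) fails. If $2l\ge m$ and $q\ge1$, then $2lq\ge rq\ge r+q-1=s-1$, so (5) fails again. The order follows from Theorem 1.

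b) Either $s\le m$, or (5) gives $2l(s-m)<s-1$.

c) We use a Carathéodory-type dimension count. At the fixed point, $x_S=D_SA_S^H\lambda$ for some $\lambda$. For $u\in\mathbb R^S$, the number $\lambda^HA_S\operatorname{diag}(u)x_S=\sum_i u_i|x_i|^2/d_i$ is real. Hence $u\mapsto A_S\operatorname{diag}(u)x_S$ has real rank at most $2r-1$. If $s\ge2r$, some $u\ne0$ lies in its kernel. Then $\operatorname{diag}(u)x_S$, padded with zeros, is an eigenvector of $L$ with eigenvalue $2l>1$, which Theorem 2 excludes. □

### C. Relationship to the Cost Function

Let $\phi'(t)=t^{-l}$. On $\mathcal F_S$, the iteration decreases the cost $\sum_{i\in S}\phi(|x_i|^2)/w_i$ [2], [3]. The Laplacian of $\phi(|x|^2)$ in $\mathbb R^\nu\setminus\{0\}$ is $2(\nu-2l)|x|^{-2l}$. Thus $2l\ge\nu$ says that each term is superharmonic, and the trace identity in Lemma 2 is an analog of Earnshaw's argument against stable electrostatic equilibria [12]. The basic complex algorithm, with $l=1$ and $\nu=2$, lies exactly at the harmonic boundary.

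## IV. Sharpness of the Results

We call a fixed point *attracting* if its Jacobian has spectral radius less than 1. Its basin then contains an open set.

*Theorem 3:* Let $l>1/2$ be real and let all $w_i=1$.

a) Fix $\mathbb K$, $J$, and $n>m$ with $2l<\min(\nu,m)$. For a nonempty open set of pairs $(A,B)$, there is an attracting fixed point with more than $m$ nonzero rows. Its basin contains the minimum norm solution $A^+B$.

b) For every $\gamma<2l/(2l-1)$, there are complex systems with $J=m$ arbitrarily large that have an attracting fixed point with $s>\gamma m$.

c) If $l<1$ and $m\ge2$, there is a complex system with $J=1$ that has an attracting fixed point with $s=2m-1$.

*Proof:* a) Put $\mu=\min(\nu,m)$. Let $v_1,\dots,v_{\mu+1}$ be the unit vertices of a centered regular simplex in a $\mu$-dimensional real subspace of $\mathbb K^J$. Take the $m$ equations

$$x_i-x_{\mu+1}=v_i-v_{\mu+1}\quad(i\le\mu),\qquad x_i=v_1\quad(\mu+1<i\le m+1).$$

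Since $\sum_i v_i=0$, the minimum norm solution $X^*$ has rows $v_1,\dots,v_{\mu+1}$, then $m-\mu$ copies of $v_1$, then zeros. Its nonzero rows have equal norms, so it is a fixed point.

An element of $V$ adds a common row $\xi$ to the first $\mu+1$ rows, and $L$ acts by

$$\xi\mapsto\frac{2l}{\mu+1}\sum_i\langle v_i,\xi\rangle v_i .$$

The only nonzero eigenvalue is $2l/\mu<1$.

Since $ADA^H$ is invertible at $X^*$, the map $T$ is jointly $C^1$ in $(X,A,B)$ there. For all nearby systems it is therefore a contraction of one small closed ball about $X^*$ into itself, in an adapted norm. This ball contains $A^+B$, and its points have at least $m+1$ nonzero rows.

b) For $\Lambda\subset\mathbb Z_n$ with $|\Lambda|=m$, let

$$A=(e^{2\pi\mathrm i hj/n})_{h\in\Lambda,\,j\in\mathbb Z_n},\qquad Q=A^HA/n .$$

Take $X^*=A^H/\sqrt m$ and $B=AX^*$. Then $X^*=A^+B$ has unit rows, so it is fixed, and $P=I-Q$. The nonzero eigenvalues of $P\Pi$ are those of $\Pi P\Pi$, whose matrix on the range of $\Pi$ is

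$$\Gamma_{jk}=\operatorname{Re}(P_{jk}\,x_kx_j^H)=\delta_{jk}-\frac nm|Q_{jk}|^2 .$$

This circulant has eigenvalues $1-|\Lambda\cap(\Lambda+t)|/m$, for $t\in\mathbb Z_n$.

Choose $\beta\in(1-\frac1{2l},1)$ with $\beta\gamma<1$. Put each residue in $\Lambda$ independently with probability $\beta$. The mean of $|\Lambda\cap(\Lambda+t)|$ is $\beta n$ for $t=0$ and $\beta^2n$ otherwise. Changing one choice changes this count by at most 2, so a deviation of $\epsilon n$ has probability at most $2e^{-\epsilon^2n/2}$ [17].

A union bound gives sets $\Lambda$ with $m/n\to\beta$ for which the spectral radius of $L$ tends to $2l(1-\beta)<1$. For large $n$ we also have $s=n>\gamma m$.

c) Use the same $A$ with $n=2m-1$ and $\Lambda=\{0,\dots,m-1\}$. The all-ones vector $\mathbf 1$ lies in the range of $A^H$, so it is fixed for $B=A\mathbf 1$. Here $P$ projects onto the frequencies $1,\dots,m-1$, and its conjugate projects onto their negatives. Hence

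$$\Gamma=\operatorname{Re}P=\tfrac12\left(I-\mathbf 1\mathbf 1^T/n\right),$$

and the only nonzero eigenvalue of $L$ is $l$. □

The system in c) is the harmonic retrieval model of [1] with an impulse as data. At $l=1$ its fixed point $\mathbf 1$ is neutral, so the neutral case does occur for the original algorithm.

## V. Implementational Issues

With $J$ complex snapshots, the smallest integer exponent that gives a basic limit for every system and almost every start is $\min(J,\lceil m/2\rceil)$. The choice $l=1$ can already fail with three sensors and two snapshots. For $m\ge2$, however, it leaves at most $2m-2$ nonzero rows from almost every start.

These statements concern exact arithmetic without thresholding or regularization. They apply with probability one after any perturbation of the start that has a density. They do not say which basic solution is selected.

The odd denominator is used only in the last part of Appendix B. We do not prove Theorem 2 for the remaining real exponents.

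## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* The convex combination formula below is classical [13]. For real matrices, the bound on $\gamma_{ij}$ is [14, Lemma 5.3].

First let $d>0$. Put $M=(ADA^H)^{-1}$ and $R=DA^HM$, so that $\Phi(d)=RB$. For a vector $v$,

$$\det\big((A+tve_i^T)DA^H\big)=\det(ADA^H)\,\big(1+t(Rv)_i\big).$$

Expand the left side by the Cauchy–Binet formula and compare coefficients of $t$. This shows that $R$ is a convex combination of the zero-padded inverses of the nonsingular $m\times m$ submatrices $A_I$, with coefficients proportional to $|\det A_I|^2\prod_{i\in I}d_i$. Thus $R$ and $\Phi$ are bounded independently of $d$.

Put $u_i=e_i-Ra_i$, $\gamma_{ij}=a_i^HMa_j$, and $\lambda_i=a_i^HMB$. Since $d_j\gamma_{ji}=(Ra_i)_j$, we have $|\gamma_{ij}|=|\gamma_{ji}|\le C/d_j$. For a fixed $Y\in\mathcal F_S$, the row $\lambda_i=\sum_{j\in S}\gamma_{ij}y_j$ is therefore bounded on the stated region. Row $i$ of $\Phi$ is $d_i\lambda_i$, and

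$$\partial_i\Phi=u_i\lambda_i,\qquad \partial_j\partial_i\Phi=-u_j\gamma_{ji}\lambda_i-u_i\gamma_{ij}\lambda_j . \tag{A.1}$$

The first derivatives are bounded, and so are the second derivatives with $j\in S$. This proves the three assertions for the continuous extension of $\Phi$ from $d>0$.

It remains to identify the extension. The limit of $\Phi(d+\epsilon\mathbf 1)$ as $\epsilon\downarrow0$ solves (1) and vanishes where $d_i=0$. Compare the weighted norm of $\Phi(d+\epsilon\mathbf 1)$ with that of any solution vanishing on these rows, and let $\epsilon\downarrow0$. The limit is then seen to be the minimizer $\Phi(d)$. □

*Proof of Theorem 1:*

i) *Each row either stays away from zero or decays geometrically.* For each inadmissible $S$, the matrix $B$ has positive distance from $\{A_SY\}$. So there is a $\delta>0$ such that $\{j:|x_j|\ge\delta\}$ is admissible for every solution $X$. By Lemma 1,

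$$|T(X)_i|\le C_0|x_i|^{2l}\quad\text{for all solutions }X\text{ and all }i. \tag{A.2}$$

Choose $\delta_0$ with $C_0\delta_0^{2l-1}=1/4$. Let $S$ index the rows whose norms are at least $\delta_0$ for all $k\ge1$. All other rows are $O(4^{-k})$. The sequence is bounded and its cluster points lie in $\mathcal F_S$, so $S$ is admissible.

Let $Z_k$ be the orthogonal projection of $X_k$ onto $\mathcal F_S$. Then $X_k-Z_k=O(4^{-k})$, and Lemma 1 gives $Z_{k+1}=T_S(Z_k)+O(4^{-k})$. For large $k$, both $Z_k$ and $T_S(Z_k)$ lie in a compact subset of $\mathcal F_S$ on which no row in $S$ vanishes.

ii) *Descent.* On $\mathcal F_S$, let $f(Z)=\sum_{i\in S}\phi(|z_i|^2)/w_i$, and write $\hat Z=T_S(Z)$. The minimizer $\hat Z$ is orthogonal to $V$ for $\langle\cdot,\cdot\rangle_Z$. Concavity of $\phi$ gives

$$f(\hat Z)-f(Z)\le\|\hat Z\|_Z^2-\|Z\|_Z^2=-\|\hat Z-Z\|_Z^2 .$$

Also, $f'(Z)\xi=2\langle Z-\hat Z,\xi\rangle_Z$ for $\xi\in V$.

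Put $F(Z,t)=f(Z)+t^2$, $t_k=t_02^{-k}$, $F_k=F(Z_k,t_k)$, and $h_k=\|\hat Z_k-Z_k\|+t_k$. If $t_0$ is large, then for large $k$,

$$F_k-F_{k+1}\ge ch_k^2,\qquad \|\nabla F(Z_k,t_k)\|\le Ch_k,\qquad \|X_{k+1}-X_k\|\le Ch_k .$$

Subtract a constant from $F$ so that $F_k\downarrow0$.

iii) *Finite length.* Łojasiewicz's inequality states that an analytic function satisfies $|F|^\theta\le C\|\nabla F\|$ near each of its zeros, for some $\theta\in(1/2,1)$; see [15]. The cluster set is compact, so one $\theta$ gives $F_k^\theta\le Ch_k$ for all large $k$. Consequently,

$$F_k^{1-\theta}-F_{k+1}^{1-\theta}\ge ch_k,\qquad F_{k+1}^{1-2\theta}-F_k^{1-2\theta}\ge c .$$

Summation proves (4) with $\alpha=(1-\theta)/(2\theta-1)$. The limit is fixed because $T$ is continuous. If it is basic, then $T_S\equiv X^*$, and (3) gives the order $2l$. □

## Appendix B: Proof of Theorem 2

For an open set $W\subset\mathcal D$, let $W_\infty=\{X:T^k(X)\in W\text{ for all }k\ge0\}$. We first show that every unstable or neutral fixed point has a neighborhood $W$ with $W_\infty$ null. We then pass to arbitrary starting points.

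### 1) Unstable Points

We use the classical cone argument of stable manifold theory.

*Lemma 3:* Let a linear map $K$ preserve both summands of $V_1\oplus V_2$, normed by $|v|=\max(|v^1|,|v^2|)$. Suppose that $|Kv|\ge b|v|$ on $V_1$ and $|Kv|\le a|v|$ on $V_2$, with $b>a\ge1$. If $v_0\in V_1$ and $|v_{j+1}-Kv_j|\le\frac{b-a}2|v_j|$ for $j<k$, then $|v_k|\ge(\frac{a+b}2)^k|v_0|$.

*Proof:* If $|v_j^1|\ge|v_j^2|$, then $|v_{j+1}^1|\ge\frac{a+b}2|v_j|\ge|v_{j+1}^2|$. Apply induction. □

Suppose that $K=T'(X^*)$ has an eigenvalue greater than 1. Let $V_1$ be the spectral subspace of all such eigenvalues, let $V_2$ be the complementary one, and choose adapted norms. Since $T$ is $C^1$, Lemma 3 applies to differences of orbits in a small ball $W$. Hence $W_\infty$ meets each translate of $V_1$ in at most one point. It is null by Fubini's theorem.

### 2) A Volume Lemma

The gradient flow of a harmonic function preserves volume, whereas a discrete step may lose volume. The next proof shows that the total loss is finite along almost every convergent orbit. We use the area formula and Lipschitz extension, for which see [18].

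*Lemma 4:* Let $\psi$ be an analytic map near $0\in\mathbb R^\rho$, not the identity near 0, with $\psi(0)=0$ and $\psi'(0)=I$. Put $g(z)=|\psi(z)-z|$. Suppose that

- $\operatorname{tr}\psi'(z)=\rho+O(g(z))$;
- $G(z)\psi'(z)$ is symmetric up to $O(g(z))$, for some analytic symmetric positive definite $G$.

Then there are an open ball $U$ about 0 and an $\eta>0$ with the following property. Let $\omega_k:U\to\mathbb R^\rho$ have supremum norm and Lipschitz constant at most $\eta4^{-k}$. Let $\Omega$ be the set of $z_0$ whose orbit $z_{k+1}=\psi(z_k)+\omega_k(z_k)$ stays in $U$ and satisfies

$$\sum_k|z_{k+1}-z_k|\log(k+2)<\infty. \tag{B.1}$$

Then $\Omega$ is null.

*Proof:* Let $\Theta(z)$ be the traceless part of the $G(z)$-self-adjoint part of $\psi'(z)-I$. Then $\Theta$ is analytic, $\Theta(0)=0$, and $\psi'=I+\Theta+O(g)$. Put $\sigma=\|\Theta\|$ and $\psi_k=\psi+\omega_k$. Both $\sigma$ and $g$ are Lipschitz.

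i) *Loss of volume.* For small $U$ and $\eta$, the map $\psi_k-\mathrm{id}$ has Lipschitz constant at most $1/2$, so $\psi_k$ is bi-Lipschitz. Since $\operatorname{tr}\Theta=0$,

$$\log\det\psi_k'\ge-C_1(\sigma^2+g+4^{-k})\quad\text{a.e.}$$

Put $\Delta_k=C_1\sum_{j<k}(\sigma(z_j)^2+g(z_j)+4^{-j})$. For Borel sets $Z$, the area formula gives

$$\operatorname{vol}\{z_0\in\Omega:\ z_k\in Z,\ \Delta_k\le t\}\le e^t\operatorname{vol}Z. \tag{B.2}$$

ii) *Long stays are rare.* Call $z\in U$ *$k$-active* if $\sigma(z)\ge1/k$ and $g(z)\le\sigma(z)^2$. Let $\tau_k(z)$ be the number of steps, possibly infinite, that the orbit with $z_k=z$ takes to leave $U\cap\mathbb B(z,\kappa\sigma(z))$. Here $\mathbb B$ denotes an open ball and $\kappa$ is a small constant. We claim that, for small $\kappa$ and $U$, all large $k$, and all $t>0$,

$$\operatorname{vol}\{z\ k\text{-active}:\ \sigma(z)\tau_k(z)\ge t\}\le Ck^\rho e^{-ct}. \tag{B.3}$$

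Cover $U$ by $O(k^\rho)$ cubes of diameter $\kappa/k$. In a cube meeting the set in (B.3), choose a point $\zeta$ of that set and put $\sigma_0=\sigma(\zeta)$. Every other such point $z$ in the cube has $|z-\zeta|\le\kappa\sigma_0$, and hence $\sigma(z)\le2\sigma_0$. The first $\lceil t/(2\sigma_0)\rceil$ points of its orbit therefore lie in the convex set $U\cap\mathbb B(\zeta,3\kappa\sigma_0)$.

On this set and for $j\ge k$, the difference between $\psi_j$ and the linear map $K=I+\Theta(\zeta)$ has Lipschitz constant at most

$$C(\kappa+\sigma_0+k4^{-k})\,\sigma_0 . \tag{B.4}$$

The matrix $\Theta(\zeta)$ is $G(\zeta)$-self-adjoint and traceless, so its largest eigenvalue is at least $c\sigma_0$. The eigenvalues of $K$ are positive, and there are at most $\rho$ of them. Hence there are $1\le a<b$, with $b-a\ge c'\sigma_0$, such that $b$ is an eigenvalue of $K$ and $(a,b)$ contains none.

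Split the spectrum at this gap, and use the $G(\zeta)$-norm on both spectral subspaces. The resulting maximum norms are uniformly equivalent to the Euclidean norm. By (B.4), Lemma 3 applies when $\kappa$ and $U$ are small and $k$ is large.

Suppose that two points of the set, in the same cube, differ along a leading eigenvector of $K$. Their separation then grows by the factor $(1+c'\sigma_0/2)^{\lceil t/(2\sigma_0)\rceil}$ while remaining bounded. Their initial distance is thus at most $Ce^{-ct}$. Fubini's theorem and summation over the cubes prove (B.3).

iii) *An almost sure bound.* For integers $t\ge1$ and large $k$, consider the $z_0\in\Omega$ for which $\Delta_k\le t$, the point $z_k$ is $k$-active, and $\sigma(z_k)\tau_k(z_k)\ge C_2(t+\log k)$. If $C_2$ is large, (B.2) and (B.3) bound their volume by $Ce^{-t}k^{-2}$. This is summable over $t$ and $k$. By the Borel–Cantelli lemma, almost every $z_0\in\Omega$ satisfies

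$$\sigma(z_k)\tau_k(z_k)\le C_2(\Delta_k+1+\log k) \tag{B.5}$$

at all sufficiently large $k$ for which $z_k$ is $k$-active.

iv) *The total loss is finite.* Fix such an orbit, and divide time into blocks starting from a large $k_1$. Put $k_{i+1}=k_i+\tau_{k_i}(z_{k_i})$ if $z_{k_i}$ is $k_i$-active, and $k_{i+1}=k_i+1$ otherwise. Let $\ell_i=\sum_{k_i\le j<k_{i+1}}|z_{j+1}-z_j|$.

In an inactive block, $\sigma(z_{k_i})^2\le k_i^{-2}+g(z_{k_i})$. In an active block, the orbit leaves the ball, so $\ell_i\ge\kappa\sigma(z_{k_i})$. By (B.5),

$$\sum_{k_i\le j<k_{i+1}}\sigma(z_j)^2\le4\sigma(z_{k_i})^2\tau_{k_i}(z_{k_i})\le C\ell_i(\Delta_{k_i}+1+\log k_i).$$

Condition (B.1) makes both $\sum_jg(z_j)$ and $\sum_i\ell_i(1+\log k_i)$ finite. Hence

$$\Delta_{k_{i+1}}\le(1+C\ell_i)\Delta_{k_i}+b_i,\qquad \sum_i\ell_i<\infty,\quad\sum_ib_i<\infty .$$

It follows that $\Delta_\infty=\sup_k\Delta_k$ is finite almost everywhere on $\Omega$.

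v) *Conclusion.* By (B.2), the $z_0\in\Omega$ with $\Delta_\infty\le t$ and $g(z_j)\le\delta$ for all $j\ge k$ have volume at most $e^t\operatorname{vol}\{z\in U:g(z)\le\delta\}$. Since $g(z_j)\to0$ on $\Omega$, letting $k\to\infty$ and then $\delta\to0$ gives

$$\operatorname{vol}\{z_0\in\Omega:\Delta_\infty\le t\}\le e^t\operatorname{vol}\{z\in U:g(z)=0\}.$$

The right side is zero because $\psi-\mathrm{id}$ is analytic and not identically zero. As $t$ is arbitrary, $\Omega$ is null. □

### 3) Neutral Points

Let $X^*$ be neutral. Then $T_S'(X^*)$ has rank $\rho$, the largest value allowed by Lemma 2. By the constant rank theorem, $T_S$ maps a neighborhood of $X^*$ onto an analytic $\rho$-dimensional manifold $\mathcal M\subset\mathcal F_S$. Its tangent space at $X^*$ is the eigenspace of the eigenvalue 1.

Choose analytic coordinates $(z,y)$ centered at $X^*$ with $\mathcal M=\{y=0\}$. Write $T_S(z,y)=(\Psi(z,y),0)$ and $\psi=\Psi(\cdot,0)$. Then $\psi(0)=0$ and $\psi'(0)=I$.

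i) *The map $\psi$ satisfies Lemma 4.* For $X\in\mathcal M$, the derivatives of the chart at $X$ and at $T_S(X)$ differ by $O(g)$. By Lemma 2, the Jacobian of $T_S$ in coordinates therefore equals, up to $O(g)$, the matrix of $L(X)$ in the coordinate basis at $X$. Its lower block row is zero, so $\operatorname{tr}\psi'=2lq+O(g)=\rho+O(g)$.

Let $G$ be the Gram matrix, for $\langle\cdot,\cdot\rangle_X$, of the coordinate tangent vectors of $\mathcal M$. These vectors lie in $V$, where $L(X)$ is self-adjoint. Thus $G\psi'$ is symmetric up to $O(g)$.

Suppose that $\psi$ were the identity near 0. Then $\Phi(d_S,0)$ would be a fixed point for all $d_S$ near $d_S(X^*)$. Consider the open set of $d_S>0$ for which $\Phi(d_S,0)$ has support $S$, and let $\mathcal O$ be its component containing $d_S(X^*)$. By analytic continuation, $\Phi(d_S,0)$ is fixed throughout $\mathcal O$. By (A.2), its rows in $S$ have norm at least $\delta_0$. So $\mathcal O$ is closed as well as open in $(0,\infty)^S$, and equals it.

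Since $q\ge1$, however, $S\setminus\{i\}$ is admissible for some $i\in S$. By Lemma 1, row $i$ tends to zero as $d_i\to0$. This is a contradiction.

ii) *Reduction to Lemma 4.* In the chart, write $T=(\Psi,0)+\tilde E$. Because the chart is smooth, $\tilde E$ also obeys (3). Moreover, $\|T(X)_N\|\le C\|X_N\|^{2l}$.

Fix a small $\epsilon>0$. We can therefore choose a small product of coordinate balls $W$ on which $|y|\le\epsilon$ and $\|\partial_z\Psi-I\|\le1/4$, and such that any two orbits remaining in $W$ satisfy

$$|\tilde E_k|\le\epsilon4^{-k},\qquad|\delta\tilde E_k|\le\epsilon4^{-k}(|\delta z_k|+|\delta y_k|).$$

Here $\tilde E_k=\tilde E(z_k,y_k)$, and $\delta$ denotes the difference between the two orbits. In particular, $|y_k|\le4\epsilon4^{-k}$.

Now fix $y_0$. Any two such orbits with this $y_0$ satisfy

$$|\delta y_k|\le16\epsilon4^{-k}|\delta z_k|. \tag{B.6}$$

Indeed, (B.6) holds at $k=0$. If it holds at $k$, then $|\delta z_{k+1}|\ge(3/4-C\epsilon)|\delta z_k|\ge|\delta z_k|/2$ and $|\delta y_{k+1}|\le2\epsilon4^{-k}|\delta z_k|$. This gives (B.6) at $k+1$.

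On these orbits, $y_k$ is thus a function of $z_k$. So is $\omega_k=z_{k+1}-\psi(z_k)$, which is the sum of $\Psi(z_k,y_k)-\Psi(z_k,0)$ and the $z$-component of $\tilde E_k$. Its size and its Lipschitz constant are at most $C\epsilon4^{-k}$. Extend $\omega_k$ to $U$ coordinatewise and truncate it, which preserves bounds of this form.

For small $\epsilon$ and $W$, Lemma 4 applies, and (4) implies (B.1). Every slice $y=y_0$ of the Borel set $W_\infty$ is therefore null. By Fubini's theorem, $W_\infty$ is null.

### 4) Arbitrary Starting Points

Preimages of null sets under $T$ need not be null. We use instead the fact that the ranks of the iterates stabilize.

i) *Each $(T^k)'$ has almost everywhere constant rank.* Consider the real functions on $\mathbb K^{n\times J}$ that are analytic on an open set of full measure, identified when they agree almost everywhere. They form a ring. Call a subfield *good* if it contains the rational functions and is closed under partial differentiation. A nonzero element of a subfield is invertible, and hence is nonzero almost everywhere.

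Let $\mathbb F$ be good, let $0\neq t\in\mathbb F$, and let $p$ be an odd prime. If $t=v^p$ with $v\in\mathbb F$, then the real root $t^{1/p}$ equals $v$, because real odd roots are unique. Otherwise the polynomial $u^p-t$ is irreducible over $\mathbb F$, so $\mathbb F[t^{1/p}]$ is a field. It is good because $\partial(t^{1/p})=t^{1/p}\partial t/(pt)$.

We claim that the real coordinates of $T^k$ lie in a good field. This is true for $k=0$. If it is true for $k$, then $T^k(X)$ has the same support for almost every $X$. Since $l$ has odd denominator, finitely many extensions of the above kind contain all the weights $d_i(T^k(X))$. On weights with a fixed admissible support, $\Phi$ is rational. The claim follows for $k+1$.

Every minor of $(T^k)'$ is therefore zero almost everywhere or nonzero almost everywhere. Let $\varrho_k$ be the almost everywhere rank. Since $T$ is $C^1$, the rank is at most $\varrho_k$ everywhere on $\mathcal D$. The sequence $\varrho_k$ is nonincreasing, so there are $h$ and $\varrho$ with $\varrho_k=\varrho$ for all $k\ge h$.

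ii) *If $W_\infty$ is null, then so is $T^{-k}(W_\infty)$ for every $k$.* It suffices to prove this near each $X\in T^{-k}(W_\infty)$ at which $(T^{k+h})'$ has rank $\varrho$.

Put $Y=T^k(X)$. By the chain rule, $(T^h)'(Y)$ has the maximal rank $\varrho$. Hence $T^h$ is a submersion of a neighborhood $W'$ of $Y$ onto a $\varrho$-dimensional $C^1$ manifold $\mathcal N$. Choose $W'$ so that $T^j(W')\subset W$ for $0\le j\le h$.

The preimage in $W'$ of $\mathcal N\cap W_\infty$ lies in $W_\infty$, so it is null. By Fubini's theorem, $\mathcal N\cap W_\infty$ is null in $\mathcal N$; if $\varrho=0$, this means that it is empty. Near $X$, the map $T^{k+h}$ is also a submersion into $\mathcal N$. The preimage of $\mathcal N\cap W_\infty$ under it is therefore null, and it contains all points of $T^{-k}(W_\infty)$ near $X$.

iii) *Completion of the proof.* Cover all unstable and neutral fixed points by countably many open sets $W$ with $W_\infty$ null. An orbit converging to one of these points starts in some $T^{-k}(W_\infty)$. By ii), such starting points form a null set.

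Every other orbit converges by Theorem 1, and its limit is neither unstable nor neutral. By the dichotomy following Lemma 2, either $q=0$ or $2lq<\min(\nu q,s-1)$, which is (5). □
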